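# Exit times of adaptive importance sampling with partial biasing: a phase transition at well-tempered metadynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fort, Jourdain, Lelièvre and Stoltz embedded discrete well-tempered metadynamics in a family of samplers indexed by the fraction $a$ of the free energy used as a bias and by an exponent $\mu$, with smaller $\mu$ meaning stronger penalization. They predicted that a barrier of height $H$ is crossed in time $\exp(\beta H\mu/(\mu+a))$ at large inverse temperature $\beta$. We ask whether penalizing more strongly than well-tempered metadynamics, which is the case $\mu=1-a$, really helps. On general finite landscapes, we prove the prediction for $\mu\ge 1-a$ and disprove it for every $\mu<1-a$. In the latter range, the exponent of the mean exit time is at least $(1-a)H$, and the activation energy of a single run can remain random at zero temperature. On finely discretized landscapes, the mean is governed by the deepest well, however remote, and can be exponentially larger than without any bias. Capping the update restores the predicted exponent for all $\mu>0$. For the three-state model, we compute the limit laws explicitly.

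## 1 Introduction

A Metropolis chain with local moves needs a time of order $e^{\beta H}$ to cross a free energy barrier of height $H$. Adaptive importance sampling shortens this time by penalizing the regions already visited. The state space is split into strata $\mathsf X_1,\dots,\mathsf X_d$, an estimate $\theta_n(i)$ of the probability of each stratum is updated along the trajectory, and the target density is divided by $\theta_n(i)^a$ on $\mathsf X_i$. The Wang–Landau algorithm [19] and Self-Healing Umbrella Sampling (SHUS) [15] use $a=1$. Well-tempered metadynamics [1] uses a partial bias, $a\in(0,1)$.

Fort, Jourdain, Lelièvre and Stoltz [10] introduced a family containing the last two methods and proved its convergence. In the part of the family that mainly concerns us, the stepsizes are asymptotically proportional to $1/(\mu n)$, and well-tempered metadynamics is the case $\mu=1-a$. A formal computation on three states [10, Section 5.2] led them to the prediction

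$$T\approx \exp\Big(\beta H\,\frac{\mu}{\mu+a}\Big) \tag{1.1}$$

for the exit time $T$ from a metastable state. According to (1.1), nothing special happens at $\mu=1-a$, and every decrease of $\mu$ gives an exponential gain. This raises a question: *does a stronger penalization than that of well-tempered metadynamics really give a faster exit?*

Our first contribution is to show that well-tempered metadynamics is a critical point. On a finite landscape, starting from the deepest well,

$$\lim_{\beta\to\infty}\frac1\beta\ln \mathbb E[T]=H\,\max\Big\{\frac{\mu}{\mu+a},\,1-a\Big\}. \tag{1.2}$$

For $\mu\ge1-a$, the activation energy $\beta^{-1}\ln T$ concentrates at this value. For $\mu<1-a$, it generically does not concentrate at all. If moreover neighboring strata have close free energies, the chain can climb any barrier, with a probability that does not vanish as $\beta\to\infty$. It may then exit very early, or fall into a remote well that the unbiased chain would almost never see.

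Our second contribution is a remedy. These effects come from very large updates on rarely visited strata. Once the update is capped, (1.1) holds on the logarithmic scale for every $\mu>0$. The capped algorithm with $\mu<1-a$ therefore exits exponentially faster than well-tempered metadynamics with the same $a$.

The closest rigorous result we know is [8], which gives the exit time of the Wang–Landau algorithm on three states. There, reaching the transition state and crossing it take comparable times, and (1.1) was derived by assuming that this remains true under partial biasing. Other mathematical works concern long-time behavior: see [5, 9, 10] for SHUS and well-tempered metadynamics, [13] for metadynamics, [6] for self-repellent walks, and [2, 14] for mean-field models. In the physics literature, exit times under a time-dependent bias are computed under quasi-equilibrium assumptions, in particular that the bias leaves the transition state untouched [16, 17]. Related qualitative effects have been reported as "hill surfing" in metadynamics [7] and as self-trapping of self-repelling walks [11].

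Our proofs use heights and depths as in [12]. They adapt the balance of flows across cuts used for simulated annealing in [4] (see also [18]). The device of prescribing a bounded number of favorable moves appears in the recurrence proof of [10].

Section 2 presents the algorithms and Section 3 the results. Section 4 illustrates them on two toy models. All proofs are in Section 5.

## 2 The algorithms

### 2.1 The partially biased SHUS algorithm

Fix $a\in(0,1)$, $\mu>0$ and $\gamma>0$. Let $\pi$ be the target density, and let $I(x)$ be the index of the stratum containing $x$.

**Algorithm 1.** Start from $X_0$ and $\tilde\theta_0=(1/d,\dots,1/d)$. For $n\ge0$:

- Set $S_n=\sum_i\tilde\theta_n(i)$ and $\theta_n=\tilde\theta_n/S_n$.
- Draw $X_{n+1}$ by a Metropolis step from $X_n$, with target proportional to $\pi(x)\,\theta_n(I(x))^{-a}$.
- With $Y_{n+1}=I(X_{n+1})$, set

$$\tilde\theta_{n+1}(i)=\tilde\theta_n(i)\big(1+\zeta_n(i)\mathbf 1_{Y_{n+1}=i}\big),\qquad \zeta_n(i)=\frac{\gamma}{S_n^{\mu}}\,\theta_n(i)^{a-1}=\gamma S_n^{1-a-\mu}\,\tilde\theta_n(i)^{a-1}. \tag{2.1}$$

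This is the algorithm SHUS$^\alpha_\rho$ of [10] with $\alpha=1$ and $\rho(t)=t^a$. For $\mu=1-a$, it is discrete well-tempered metadynamics with bias factor $1/(1-a)$, see [10, Section 4.2]. The accelerated version, with $\alpha\in(1/2,1)$, replaces $\gamma/S_n^\mu$ by $\gamma/(\ln(1+S_n))^{\alpha/(1-\alpha)}$. It appears here only in Theorem 4.1.

### 2.2 A capped variant

**Algorithm 2.** Run Algorithm 1 with $\zeta_n(i)$ replaced by $\min\{\zeta_n(i),(1+\ln S_n)^{-4}\}$.

The cap acts only finitely often on any trajectory along which $\min_i\theta_n(i)$ stays bounded away from zero. We study only the exit times of this variant.

### 2.3 Discussion of the threshold

This paragraph is heuristic. If $\mu\ge1-a$, then $\zeta_n(i)\le\gamma d^{1-a}$, so one visit changes the bias by a bounded factor. If $\mu<1-a$, the first visit to a stratum multiplies its weight by about $S_n^{1-a-\mu}$, which is exponentially large in $\beta$. The stratum is thus raised by an energy of order one while the chain stands on it. If the chain steps back, it leaves a wall in its own way. If it steps forward, it can reach a higher stratum for free, and this can be repeated.

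## 3 Low-temperature behavior of the exit time

### 3.1 General assumptions

The strata are the vertices of a connected graph on $\{1,\dots,d\}$, with adjacency denoted by $i\sim j$. Stratum $i$ has free energy $V(i)$. The graph, $V$, $a$, $\mu$ and $\gamma$ are fixed, and $\beta\to\infty$. Put

$$m_n(i)=e^{-\beta V(i)}\,\tilde\theta_n(i)^{-a},$$

and let $(\mathcal F_n)$ be the filtration of the algorithm.

**A1.** $Y_{n+1}$ is always equal or adjacent to $Y_n$. There is $c\in(0,1)$, independent of $\beta$, such that for every $j$ equal or adjacent to $Y_n$,

$$c\Big(1\wedge\frac{m_n(j)}{m_n(Y_n)}\Big)\le \mathbb P(Y_{n+1}=j\mid\mathcal F_n)\le \frac1c\Big(1\wedge\frac{m_n(j)}{m_n(Y_n)}\Big).$$

This holds when the strata are points, $\pi\propto e^{-\beta V}$, and the proposal is a fixed irreducible symmetric matrix with positive diagonal. In general, A1 says that no barrier is hidden inside a stratum, in the spirit of the adiabatic hypothesis of [13]. It does not cover the two-dimensional example of [10].

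Let $\Phi(i,j)$ be the minimum, over paths from $i$ to $j$, of the maximum of $V$ along the path, endpoints included. For a nonempty target set $B$, define

$$\Phi(i,B)=\min_{j\in B}\Phi(i,j),\qquad \Gamma(i)=\Phi(i,B)-V(i),\qquad \Gamma_\star=\max_i\Gamma(i).$$

The exit time is $T=\min\{n:Y_n\in B\}$.

**A2.** The chain starts in a stratum $o\notin B$. The complement of $B$ is connected, and $V\ge V(o)=0$ on it. The barrier $H=\Phi(o,B)$ is positive, and $V<H$ on $B$.

The last condition places the target beyond the barrier. We have $\Gamma_\star\ge H$, with equality when no well is deeper than the initial one.

### 3.2 Main results

**Theorem 3.1.** *Assume A1 and A2. Consider either Algorithm 1 with $\mu\ge1-a$, or Algorithm 2 with any $\mu>0$. Then*

$$\frac1\beta\ln T\to\frac{\mu}{\mu+a}H\ \text{ in probability},\qquad \frac1\beta\ln\mathbb E[T]\to\frac{\mu}{\mu+a}H .$$

In particular, well-tempered metadynamics divides the barrier by its bias factor.

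**Theorem 3.2.** *Assume A1 and A2, and consider Algorithm 1 with $\mu<1-a$.*

*(i) We have $\limsup_\beta\beta^{-1}\ln\mathbb E[T]\le(1-a)\Gamma_\star$ and, for every $\delta>0$,*

$$\liminf_{\beta\to\infty}\mathbb P\big(\beta^{-1}\ln T>(1-a)H-\delta\big)>0 .$$

*(ii) Suppose that $\Gamma(i)<H$ for $i\ne o$, and that exactly one stratum has free energy $H$. Then there are $C,p>0$ such that, for every $\delta>0$,*

$$\limsup_{\beta\to\infty}\mathbb P\big(\beta^{-1}\ln T>(1-a)H-\delta\big)\le C\delta^p .$$

The condition $\mu<1-a$ is equivalent to $\mu/(\mu+a)<1-a$. Part (i) therefore contradicts (1.1) on every landscape satisfying A2. Together with Theorem 3.1, it gives (1.2) when $\Gamma_\star=H$.

Under the assumptions of (ii), every subsequential limit law of $\beta^{-1}\ln T$ has $(1-a)H$ as the maximum of its support and has no atom there. Such a law has infinite support, and a typical run is exponentially shorter than the mean.

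The next result shows how wide the spread can be. Set

$$\Delta=\max_{i\sim j}|V(i)-V(j)|,\qquad \Delta_\star=\Big(2+\frac{\mu}{a(1-a-\mu)}\Big)\Delta .$$

**Theorem 3.3.** *Assume A1 and A2, consider Algorithm 1 with $\mu<1-a$, and suppose that $\Delta_\star<H$. Then, for every $\delta>0$,*

$$\liminf_{\beta\to\infty}\mathbb P\big(\beta^{-1}\ln T<(1-a)\Delta_\star+\delta\big)>0,\qquad \liminf_{\beta\to\infty}\mathbb P\big(\beta^{-1}\ln T>(1-a)\Gamma_\star-\delta\big)>0 .$$

*Moreover, $\beta^{-1}\ln\mathbb E[T]\to(1-a)\Gamma_\star$.*

The exponent of the fast runs is bounded independently of the barrier $H$, and that of the slow runs is set by the deepest well. We do not quantify the two probabilities, which may be small when $d$ is large. If $H\le\Delta_\star$ and $H<\Gamma_\star$, we obtain only the bounds $(1-a)H$ and $(1-a)\Gamma_\star$ on the exponent of the mean.

### 3.3 The key estimate

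We call Algorithm 1 with $\mu<1-a$ the *overshooting case*, and the setting of Theorem 3.1 the *regular case*. Set

$$(r,\kappa)=\Big(1-a,\ \frac{a(1-a-\mu)}{\mu}\Big)\ \text{ (overshooting)},\qquad (r,\kappa)=\Big(\frac{\mu}{\mu+a},\ 0\Big)\ \text{ (regular)}.$$

Define a clock and a biased landscape by

$$h_n=\frac{\mu}{r\beta}\ln S_n,\qquad W_n(i)=V(i)+\frac a\beta\ln\tilde\theta_n(i)-\kappa h_n .$$

In both cases,

$$S_n^\mu=e^{\beta rh_n},\qquad S_n^{\mu+a}=e^{\beta(1+\kappa)h_n},\qquad 1/m_n(i)=e^{\beta(W_n(i)+\kappa h_n)}. \tag{3.1}$$

Cut time into *blocks* $[\tau_l,\tau_{l+1})$, where $\tau_0=0$ and $\tau_{l+1}$ is the first $n$ at which $\tilde\theta_n(i)>2\tilde\theta_{\tau_l}(i)$ for some $i$. For $n$ in block $l$, let $L_n(i)$ be the number of $k\in[\tau_l,n]$ with $Y_k=i$. Finally, for $h\ge0$, define

$$\Phi_h(i)=\min_j\ \max\big\{\Phi(i,j),\ V(j)+h\mathbf 1_{j\notin B}\big\}.$$

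This is the lowest level at which $i$ communicates either with $B$ or with a stratum lying at least $h$ below that level. It is nondecreasing in $h$, and $V(i)\le\Phi_h(i)\le\Phi(i,B)$.

**Proposition 3.4.** *Assume A1. There is $C$, independent of $\beta$, with the following property. For each $\Lambda\ge1$, there is an event $\mathcal G_\Lambda$ with $\mathbb P(\mathcal G_\Lambda^c)\le C\Lambda e^{-\Lambda^2}$ on which*

$$(1+L_n(i))\,e^{\beta W_n(i)}\le \exp\big(\beta\Phi_{h_n}(i)+C\Lambda^{3/4}\big)$$

*for every nonempty $B$, every $i$, and every $n<T$ with $\ln S_n\le\Lambda$.*

## 4 Illustration on two toy models

### 4.1 The three-state model

The model of [8, 10] has three point strata, with $V=(0,H,0)$, $\pi\propto e^{-\beta V}$, $o=1$, $B=\{3\}$ and proposal matrix

$$\frac13\begin{pmatrix}2&1&0\\1&1&1\\0&1&2\end{pmatrix}.$$

Let $N,G_1,G_2,\dots$ be independent, with $\mathbb P(N=k)=2^{-k-1}$ for $k\ge0$ and $\mathbb P(G_l=g)=2\cdot3^{-g}$ for $g\ge1$.

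**Theorem 4.1.** *In this model, the following convergences hold in law.*

*(i) For Algorithm 1 with $\mu<1-a$, and $\chi=\frac{\mu}{(1-a)(\mu+a)}\in(0,1)$,*

$$\frac1\beta\ln T\ \longrightarrow\ (1-a)H\Big[1-(1-\chi)\prod_{k=1}^N\big(1-\chi+\chi a^{G_k}\big)\Big].$$

*(ii) For the accelerated version with $\alpha\in(1/2,1)$,*

$$\frac{\gamma}{1-\alpha}\Big(\frac{a}{\beta H}\Big)^{\frac1{1-\alpha}}\,T\ \longrightarrow\ \Big(1+\sum_{k=1}^N(1-a^{G_k})\Big)^{\frac1{1-\alpha}}.$$

Here $N$ counts the failed crossings, and $G_k$ is the time spent on the transition state during the $k$-th one. The exponent and the constant predicted in [10, Section 5.2.1] are the values on $\{N=0\}$, an event of probability $1/2$.

The two-dimensional experiments of [10, Section 5.2.2], with $a=1/2$, depart from (1.1) for small $\mu$. This was tentatively attributed to a pre-asymptotic effect. Under A1 at least, a departure persists in the limit for every $\mu<1/2$.

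### 4.2 A remote well

Take point strata on a line, with $V$ changing by $\pm1$ along each edge. To the right of $o$, $V$ rises to $12$ and then descends to $0$, where the target lies. To the left, it rises to $100$ and then descends to $0$. Thus $\Delta=1$, $H=12$ and $\Gamma_\star=100$. Let $a=1/2$.

| Sampler | $\lim\beta^{-1}\ln\mathbb E[T]$ | Justification |
|---|---|---|
| Unbiased Metropolis | 12 | birth-and-death formula, e.g. [3] |
| Well-tempered metadynamics ($\mu=1/2$) | 6 | Theorem 3.1 |
| Algorithm 1, $\mu=1/4$ | 50 | Theorem 3.3, with $\Delta_\star=4$ |
| Algorithm 2, $\mu=1/4$ | 4 | Theorem 3.1 |

In the third row, (1.1) predicts the exponent $4$. Although the mean has exponent $50$, a nonvanishing fraction of the runs exit before time $e^{(2+\delta)\beta}$, for any $\delta>0$.

## 5 Proofs

Constants $C$ may change from line to line and never depend on $\beta$, $n$ or $\Lambda$. Except in Section 5.8, error terms are deterministic and uniform in time. For a set $A$ of strata, $\partial A$ is the set of strata outside $A$ with a neighbor in $A$, and $\bar A=A\cup\partial A$. We write $\sigma_h=\min\{n:h_n>h\}$.

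### 5.1 Deterministic estimates

**Lemma 5.1.** *For Algorithms 1 and 2,*

$$S_n\le S_{n+1}\le(1+\gamma)S_n,\qquad S_n^\mu\le1+Cn,\qquad n\le CS_n^\mu\ln S_n. \tag{5.1}$$

*At most $1+d\log_2S_n$ blocks meet $[0,n]$, and*

$$\sum_{t=0}^n\frac1{L_t(Y_t)}\le C(1+\ln S_n)^2. \tag{5.2}$$

*For $k<n$,*

$$e^{\beta h_n}-e^{\beta h_k}\le C(1+\ln S_n)^2\max_{k<t\le n}L_t(Y_t)\,e^{\beta(W_t(Y_t)-V(Y_t))}. \tag{5.3}$$

**Proof.** We have $S_0=1$ and $S_n\le S_{n+1}\le S_n(1+\gamma S_n^{-\mu})$, which gives the first two statements of (5.1).

Let $\Pi_n=\prod_i(d\,\tilde\theta_n(i))$. Then $\Pi_0=1$, and $\Pi_n\le S_n^d$ by the arithmetic–geometric mean inequality. Each of the first $n$ steps multiplies $\Pi$ by at least

$$1+\min\{\gamma S_n^{-\mu},(1+\ln S_n)^{-4}\}\ge1+S_n^{-\mu}/C .$$

This gives the last bound in (5.1). In particular $S_n\to\infty$, so all $\tau_l$ and $\sigma_h$ are finite.

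The bound on the number of blocks follows from $\Pi_{\tau_{l+1}}\ge2\Pi_{\tau_l}$. Each pair of a block and a stratum contributes at most $1+\ln(n+1)$ to the sum in (5.2), which proves (5.2).

Finally, $e^{\beta h_t}=S_t^{\mu/r}$ and $S_t/S_{t-1}$ is bounded. By (2.1) and (3.1),

$$e^{\beta h_t}-e^{\beta h_{t-1}}\le CS_t^{\mu/r-1}(S_t-S_{t-1})\le CS_t^{\mu/r-\mu-a}\,\tilde\theta_t(Y_t)^a=Ce^{\beta(W_t(Y_t)-V(Y_t))}.$$

Summing over $t$ and using (5.2) gives (5.3). ∎

In particular, as long as $h_n$ stays bounded,

$$h_{n+1}-h_n=O(1/\beta),\qquad \beta^{-1}\ln (n\vee1)=rh_n+o(1). \tag{5.4}$$

### 5.2 Proof of Proposition 3.4

We first compare the occupation times within a block.

**Lemma 5.2.** *For $\Lambda\ge1$, there is an event $\mathcal G_\Lambda$ with $\mathbb P(\mathcal G_\Lambda^c)\le C\Lambda e^{-\Lambda^2}$ on which, for every $n$ with $\ln S_n\le\Lambda$ and every path $\omega$ from $i$ to $j$,*

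$$\frac{L_n(i)}{m_n(i)}\le C\Big(\frac{L_n(j)}{m_n(j)}+\Lambda^2\max_{x\in\omega}\frac1{m_n(x)}\Big).$$

**Proof.** Fix $l$ and $x\sim y$. For $n\ge\tau_l$, let

$$N_{xy}=\sum_{\tau_l\le k<n}\mathbf 1_{Y_k=x,\,Y_{k+1}=y},\qquad \widehat N_{xy}=\sum_{\tau_l\le k<n}\mathbf 1_{Y_k=x}\,\mathbb P(Y_{k+1}=y\mid\mathcal F_k).$$

For $s=\pm1$, the process $\exp(sN_{xy}-(e^s-1)\widehat N_{xy})$ is a nonnegative supermartingale started from $1$. By the maximal inequality, with probability at least $1-2e^{-\Lambda^2}$,

$$\tfrac12\widehat N_{xy}-\Lambda^2\le N_{xy}\le2\widehat N_{xy}+\Lambda^2\qquad\text{for all }n\ge\tau_l .$$

Let $\mathcal G_\Lambda$ be the intersection of these events over all oriented edges and all $l\le d\Lambda/\ln2$.

Work on $\mathcal G_\Lambda$, and let $n$ lie in block $l$ with $\ln S_n\le\Lambda$. Put $u=L_n/m_n$ and $m_{xy}=m_n(x)\wedge m_n(y)$. Since $m_n\le m_k\le2m_n$ for $k\in[\tau_l,n]$, A1 gives

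$$\frac c4\,m_{xy}u(x)-2\Lambda^2\le N_{xy}\le\frac4c\,m_{xy}u(x)+\Lambda^2. \tag{5.5}$$

Let $J=32/c^2$. We may assume $u(i)>J^du(j)$. None of the $d$ intervals $(u(i)J^{-k-1},u(i)J^{-k}]$, $0\le k<d$, contains $u(j)$, so one of them contains no value of $u$. Let $U$ be the set of strata whose value lies above this interval. Then $i\in U$ and $j\notin U$. For $x\in U$ and $y\notin U$, we have $u(x)\ge J^{-d}u(i)$ and $u(y)\le u(x)/J$. If also $x\sim y$, (5.5) yields

$$N_{xy}-N_{yx}\ge\frac c8\,m_{xy}u(x)-3\Lambda^2 .$$

Exits from $U$ and entrances into $U$ alternate, so the left-hand sides sum to at most $1$ over these edges. Hence $m_{xy}u(x)\le C\Lambda^2$ on each of them. One of them belongs to $\omega$, which proves the lemma. ∎

We now prove the proposition. Work on $\mathcal G_\Lambda$ and fix $n<T$ with $\ln S_n\le\Lambda$. Set

$$\Psi(i)=e^{\beta(\Phi_{h_n}(i)+\kappa h_n)},\qquad R=\max_i\frac1{m_n(i)\Psi(i)} .$$

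**Occupation times.** Given $i$, let $j$ attain the minimum defining $\Phi_{h_n}(i)$, and let $\omega$ be a path attaining $\Phi(i,j)$. Every $x\in\omega$ satisfies $\Phi_{h_n}(x)\le\Phi_{h_n}(i)$. Thus $1/m_k(x)\le1/m_n(x)\le R\Psi(i)$ for $k\le n$.

If $j\in B$, then $L_k(j)=0$. Otherwise, by (5.1) and (3.1),

$$\frac{L_k(j)}{m_k(j)}\le(n+1)S_n^ae^{\beta V(j)}\le C\Lambda e^{\beta(V(j)+h_n+\kappa h_n)}\le C\Lambda\Psi(i).$$

Lemma 5.2 therefore gives

$$\frac{L_k(i)}{m_k(i)}\le C\Lambda^2(1+R)\Psi(i)\qquad\text{for all }i\text{ and all }k\le n. \tag{5.6}$$

In view of (3.1), it remains to show that $\ln R\le C\Lambda^{3/4}$.

**Bound on $R$.** Suppose $R\ge1$, and let $i$ attain the maximum. Since $\Phi_{h_n}(i)\ge V(i)$,

$$\tilde\theta_n(i)^a\ge Re^{\beta\kappa h_n}. \tag{5.7}$$

In particular, $\tilde\theta_n(i)\ge1\ge2\tilde\theta_0(i)$. Consider the times $k\in[1,n]$ with $Y_k=i$ and $\tilde\theta_k(i)\ge\tilde\theta_n(i)/2$. At such a time $m_k(i)\le2m_n(i)$, so (5.6) gives $L_k(i)\le C\Lambda^2$. There are at most $C\Lambda$ blocks, hence at most $C\Lambda^3$ such times. The increments of $\tilde\theta(i)$ at these times add up to at least $\tilde\theta_n(i)/2$. For one of them, therefore,

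$$\tilde\theta_k(i)-\tilde\theta_{k-1}(i)\ge\frac{\tilde\theta_n(i)}{C\Lambda^3}. \tag{5.8}$$

For Algorithm 1, we have $S_{k-1}^{1-a-\mu}\le e^{\beta\kappa h_n(1-a)/a}$ whatever the value of $\mu$. By (2.1) and (5.7), the left-hand side of (5.8) is at most $\gamma\tilde\theta_n(i)R^{-(1-a)/a}$. Thus $R\le C\Lambda^{3a/(1-a)}$.

For Algorithm 2, the left-hand side is at most $\tilde\theta_n(i)(1+\ln S_{k-1})^{-4}$, so $\ln S_{k-1}\le C\Lambda^{3/4}$. A capped update at most doubles a weight, so $S_{k-1}\ge\tilde\theta_n(i)/4\ge R^{1/a}/4$.

In both cases $\ln R\le C\Lambda^{3/4}$. ∎

### 5.3 Consequences of the key estimate

**Lemma 5.3.** *Let $D=\max_{n<T}\Gamma(Y_n)$. Then $\mathbb E[T]\le e^{o(\beta)}\,\mathbb E[e^{\beta rD}]$.*

**Proof.** By (5.1), there is $C_0$ such that $\Lambda_n=C_0\ln n\ge1\vee\ln S_n$ for $n\ge2$. On $\mathcal G_{\Lambda_n}\cap\{T>n\}$, Proposition 3.4 and (5.3) give $\beta h_n\le\beta D+C\Lambda_n^{3/4}$. By (5.1), it follows that $\ln n\le\beta rD+C(\ln n)^{3/4}$.

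Moreover, $\sum_n\mathbb P(\mathcal G_{\Lambda_n}^c)\le C$. Summing $\mathbb P(T>n)$ over $n$ gives $\mathbb E[T]\le C_\varepsilon+\mathbb E[e^{(1+\varepsilon)\beta rD}]$ for each $\varepsilon>0$. The lemma follows because $0\le D\le\Gamma_\star$. ∎

From now on, $\beta$ is large, $\bar h=\Gamma_\star+1$, and $\mathcal G=\mathcal G_\Lambda$ with $\Lambda=\beta r\bar h/\mu$. The condition $\ln S_n\le\Lambda$ then reads $h_n\le\bar h$.

**Lemma 5.4.** *There is $\varepsilon_\beta=C\beta^{-1/4}$ such that, on $\mathcal G$, we have $h_T\le\bar h$ and, for all $i$ and all $k\le n<T$,*

$$W_n(i)+\beta^{-1}\ln(1+L_n(i))\le\Phi_{h_n}(i)+\varepsilon_\beta, \tag{5.9}$$

$$h_n\le\max\Big\{h_k,\ \max_{k<t\le n}\Gamma(Y_t)\Big\}+o(1). \tag{5.10}$$

*These two bounds also hold for any target $B'\supset B$, with the corresponding $T$, $\Gamma$ and $\Phi_h$. In the overshooting case, moreover,*

$$W_n(i)\le V(i)+a\Gamma(i)+o(1). \tag{5.11}$$

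**Proof.** If $n<T$ and $h_n\le\bar h$, then (5.9) is Proposition 3.4, and (5.10) follows from (5.3). Taking $k=0$ and using (5.4), we get $h_{n+1}\le\Gamma_\star+o(1)\le\bar h$. By induction, the restriction $h_n\le\bar h$ holds up to time $T$. A larger target is hit no later than $B$, so the same bounds apply to it.

In the overshooting case, a visit to $i$ at a time $1\le t\le n$ increases $\tilde\theta(i)$ by at most

$$\gamma S_n^{1-a-\mu}\,\tilde\theta_t(i)^a\le\gamma e^{\beta\kappa h_n/a}\,e^{\beta(W_t(i)-V(i))}\le\frac{\gamma}{L_t(i)}\,e^{\beta(\kappa h_n/a+\Gamma(i)+\varepsilon_\beta)} .$$

By (5.2), $\beta^{-1}\ln\tilde\theta_n(i)\le\kappa h_n/a+\Gamma(i)+o(1)$. This is (5.11). ∎

Call a time $n$ *tame* if $n<T$, $h_n\le\bar h$, and (5.9) holds at time $n$ for all $i$. This event belongs to $\mathcal F_n$. An *$x$-jump* occurs at time $n$ if $n$ is tame and $W_n(Y_{n+1})\ge\Phi_{h_n}(Y_n)+x$.

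**Lemma 5.5.** *For every real $x$ and every stopping time $\nu$, the conditional probability given $\mathcal F_\nu$ that an $x$-jump occurs at some time $n\ge\nu$ is at most $C\beta^2e^{\beta(\varepsilon_\beta-x)}$.*

**Proof.** At a tame time $n$, A1 and (5.9) bound the conditional probability of an $x$-jump by

$$Ce^{\beta(W_n(Y_n)-\Phi_{h_n}(Y_n)-x)}\le\frac{Ce^{\beta(\varepsilon_\beta-x)}}{L_n(Y_n)} .$$

Sum over the tame times and use (5.2). ∎

Taking $x=2\varepsilon_\beta$, we obtain an event $\mathcal G'\subset\mathcal G$, with $\mathbb P(\mathcal G')\to1$, on which

$$W_n(Y_{n+1})\le\Phi_{h_n}(Y_n)+o(1)\qquad\text{for all }n<T. \tag{5.12}$$

### 5.4 Proof of Theorem 3.1

In the regular case $\kappa=0$, so $W_n\ge V-O(1/\beta)$.

**Lower bound.** Let $A=\{i:\Phi(o,i)<H\}$ and take $h$ with $\max_AV\le h<H$. Then $A\cap B=\emptyset$ and $V\ge H$ on $\partial A$. Choosing $j=o$ in the definition of $\Phi_h$ shows that $\Phi_h\le h$ on $A$. By (5.12), on $\mathcal G'$ the chain cannot step out of $A$ while $h_n\le h$. Hence $h_T>h$, and $\beta^{-1}\ln T\ge rh-o(1)$ by (5.4). Letting $h\uparrow H$ gives the lower bound in probability, and therefore also for the mean.

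**Upper bound.** Fix $x>H$, and suppose that $\mathcal G$ holds and $D\ge x$. Since $V\ge0$ outside $B$, the sequence $(\Phi(Y_n,B))_{n<T}$ has record values $H=v_0<v_1<\dots<v_k$ with $v_k\ge x$. There are finitely many possible lists of such values.

Let the record $v_l$ be set by a step from $i$ to $j$ at time $n$. From

$$V(j)\le\Phi(j,B)\le V(j)\vee\Phi(i,B)$$

we get $V(j)=v_l$, while $\Phi_{h_n}(i)\le\Phi(i,B)\le v_{l-1}$. This step is thus a $(v_l-v_{l-1}-O(1/\beta))$-jump. For a given list, successive applications of Lemma 5.5 bound the probability that these $k$ jumps occur in order by $e^{-\beta(v_k-H)+o(\beta)}$. Since $\mathbb P(\mathcal G^c)$ is superexponentially small,

$$\mathbb P(D\ge x)\le e^{-\beta(x-H)+o(\beta)} .$$

The variable $D$ takes finitely many values and $r<1$, so $\mathbb E[e^{\beta rD}]\le e^{\beta rH+o(\beta)}$. Lemma 5.3 and Markov's inequality conclude the proof. ∎

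### 5.5 Steering the chain in the overshooting case

Let $g_n(i)=V(i)-W_n(i)$. By (2.1) and (3.1),

$$\zeta_n(i)=\gamma\, e^{\beta(1-a)g_n(i)/a}. \tag{5.13}$$

Consequently,

$$g_{n+1}(i)=g_n(i)-(1-a)\,g_n(i)^++O(1/\beta)\qquad\text{if }Y_{n+1}=i. \tag{5.14}$$

We always have $g_n(i)\le\kappa h_n+O(1/\beta)$. If $i$ has not been visited by time $n$, then $g_n(i)\ge\kappa h_n$.

A *strategy* is an adapted rule which, at certain times $n$, issues an *order* $j$. The order is *allowed* if $j=Y_n$, or if $j\sim Y_n$ and $W_n(j)\le W_n(Y_n)$. It is *obeyed* if $Y_{n+1}=j$. A strategy does not modify the dynamics and only serves to define an event.

By A1, an allowed order is obeyed with conditional probability at least $c$. Suppose that a strategy issues at most $K$ orders, all allowed. Conditioning at the successive order times shows that all are obeyed with probability at least $c^K$, even conditionally on the past at the time the strategy starts. In particular,

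$$\mathbb P\big(\mathcal G'\cap\{\text{all orders are obeyed}\}\big)\ge c^K-o(1). \tag{5.15}$$

By convention, a strategy stops if its next order would be disallowed or would exceed its budget $K$. For each strategy below, we check that this does not happen on the event in (5.15).

Given $\eta>0$, choose $M$ with $a^M\kappa\bar h<\eta$. To *lift* the current stratum $j$ with precision $\eta$ is to order $M$ consecutive stays at $j$. If this starts with $h_n\le\bar h$ and is obeyed, then (5.14) shows that afterwards

$$W(j)>V(j)-\eta. \tag{5.16}$$

**Lemma 5.6 (confinement).** *Let $h\le\bar h$, $\eta>0$ and $v\in\mathbb R$. Let $A$ be a set of strata such that $\Phi_h\le v$ on $A$ and $V\ge v+3\eta$ on $\partial A$. For any stopping time $\nu$, there is a strategy acting during $[\nu,T\wedge\sigma_h)$ such that, on $\mathcal G'\cap\{Y_\nu\in A\}$ and if its orders are obeyed,*

$$Y_n\in\bar A\qquad\text{for }\nu\le n\le T\wedge\sigma_h .$$

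*Its budget depends only on $\eta$ and on the fixed parameters.*

**Proof.** Whenever the chain steps from $i\in A$ to $j\in\partial A$, lift $j$ with precision $\eta$ and then order a return to $i$. This last order is allowed, since $W(j)>v+2\eta$ by (5.16), while $W(i)\le v+o(1)$ by (5.9).

It remains to bound the number of these excursions. If the step to $j$ is made at time $n$, then (5.12) gives $g_n(j)\ge2\eta$. By (5.13), this step increases $\ln\tilde\theta(j)$ by at least $2\beta\eta(1-a)/a+\ln\gamma$. Up to time $\sigma_h$, each of the $d$ nondecreasing sequences $\ln\tilde\theta_n(j)$ stays in an interval of length $C\beta$. There are therefore at most $C/\eta$ excursions. ∎

### 5.6 Proof of Theorem 3.2

**(i)** The bound on the mean follows from Lemma 5.3 and $D\le\Gamma_\star$.

For the other bound, we prove a statement that will be used again. Let $y\notin B$ satisfy $\Gamma(y)\ge H$, and put $A=\{i:\Phi(y,i)<\Phi(y,B)\}$. On $\partial A$ we have $V\ge\Phi(y,B)\ge H$, so $\bar A\cap B=\emptyset$ by A2. If $h<\Gamma(y)$ is close enough to $\Gamma(y)$, then $\Phi_h\le v:=V(y)+h$ on $A$, and $v<\Phi(y,B)$. Lemma 5.6 gives:

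> (∗) If the chain is at $y$ at a stopping time before $T\wedge\sigma_h$, then a strategy with bounded budget, if obeyed, ensures $T>\sigma_h$ on $\mathcal G'$.

Apply (∗) with $y=o$ at time $0$, and conclude by (5.15) and (5.4).

**(ii)** Let $z$ be the stratum with $V(z)=H$. Let $\omega$ be a self-avoiding path from $o$ to $B$ attaining $\Phi(o,B)$. It contains $z$ as an interior vertex. Choose $v<H$ such that

$$v\ge\Gamma(i)\ \text{ for all }i\neq o,\qquad v\ge(1-a)V(i)+aH\ \text{ whenever }V(i)<H .$$

Since $\Phi(\cdot,B)\le H$ on $\omega$, (5.11) shows that on $\mathcal G$, for $n<T$,

$$W_n(z)\le H+o(1),\qquad W_n(i)\le v+o(1)\quad\text{for }i\in\omega\setminus\{z\}. \tag{5.17}$$

Fix $0<q<\kappa/(1+\kappa)$, and set $x_k=H-(H-v)q^k$ and $\nu_k=\sigma_{x_k}$ for $k\ge0$. The choice of $q$ gives $H-\kappa(x_{k+1}-x_k)<x_{k+1}$.

**The saddle is visited at every scale.** Fix $k$. We claim that for large $\beta$, on $\mathcal G\cap\{T>\nu_{k+1}\}$, the chain visits $z$ during $(\nu_k,\nu_{k+1}]$.

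Suppose it does not. Choose $x\in(x_k,x_{k+1})$ such that $w:=H-\kappa(x-x_k)<x_{k+1}$. Since $\tilde\theta(z)$ is constant on $[\nu_k,\nu_{k+1}]$, (5.17) gives $W_n(z)\le w+o(1)$ for $n\in[\sigma_x,\nu_{k+1}]$. The endpoint of $\omega$ is unvisited, so Lemma 5.2 gives, for these $n$,

$$L_n(o)\,e^{\beta W_n(o)}\le e^{\beta(v\vee w+o(1))}.$$

For $i\ne o$, (5.9) gives $L_n(i)e^{\beta(W_n(i)-V(i))}\le e^{\beta(v+o(1))}$. Applying (5.3) between $\sigma_x$ and $\nu_{k+1}$ yields $x_{k+1}\le\max\{x,v,w\}+o(1)$, a contradiction.

**Each such visit gives a chance to exit.** Let $A=\{i:\Phi(i,B)<H\}$. It contains the successor $y$ of $z$ on $\omega$. On $A$, the height $\Phi(\cdot,B)$ is a value of $V$ smaller than $H$, so $\Phi_h\le v$ for every $h$. Also, $V\ge H$ on $\partial A$, and $o\notin\bar A$.

*Attempt $k$* is the following strategy, stopped at time $T\wedge\nu_{k+2}$. At the first visit to $z$ in $(\nu_k,\nu_{k+1}]$, lift $z$ with precision $(H-v)/2$. Then order a move to $y$, which is allowed by (5.16) and (5.17). Finally, confine the chain to $\bar A$ by Lemma 5.6, with $h=x_{k+2}$. The budget $K$ does not depend on $k$.

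On $\mathcal G'$, if these orders are obeyed, then $T\le\nu_{k+2}$. Otherwise the chain would avoid $o$ while the clock advances from at most $x_{k+1}+o(1)$ to beyond $x_{k+2}$, contradicting (5.10).

Attempts $0,2,\dots,2m-2$ act on disjoint time intervals. Given the past, each has a disobeyed order with probability at most $1-c^K$. Hence, for every $m$,

$$\limsup_{\beta\to\infty}\mathbb P(T>\nu_{2m})\le(1-c^K)^m .$$

By (5.4), $\beta^{-1}\ln\nu_{2m}\to(1-a)\big(H-(H-v)q^{2m}\big)$. For small $\delta$, take the largest $m$ with $(1-a)(H-v)q^{2m}>\delta$. This gives the bound $C\delta^p$. ∎

### 5.7 Proof of Theorem 3.3

Note that $\Delta_\star=(2+1/\kappa)\Delta$. Fix $b_1\in(\Delta_\star,H)$ which is not a value of $V$, and then $b_0>\Delta/\kappa$ with $b_0+2\Delta<b_1$. Let $y\ne o$ be a stratum that can be joined to $o$ by a self-avoiding path whose other vertices lie outside $B$.

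We construct a strategy with bounded budget which, if obeyed and on $\mathcal G'$, brings the chain to $y$ at a time $n\le T$ with $h_n\le b_1+o(1)$.

For $k=0,1$, let $A_k=\{i:\Phi(o,i)\le b_k\}$. Then $\Phi_{b_k}\le b_k$ on $A_k$ and $V>b_k$ on $\partial A_k$, so Lemma 5.6 applies with $h=v=b_k$. The set $\bar A_k$ is disjoint from $B$, because any $j\in\bar A_k\cap B$ would satisfy $\Phi(o,j)\le b_k\vee V(j)<H$. Moreover $\Phi(o,\cdot)\le b_0+\Delta$ on $\bar A_0$, so $\bar A_0\subset A_1$.

If $y\notin\bar A_0$, let $\omega$ be the part of the path from $o$ to $y$ that comes strictly after its last vertex in $\bar A_0$. If $y\in\bar A_0$, let $\omega=\{y\}$. Put $B'=B\cup\omega$, with hitting time $T'$. In both cases, $\Phi(o,B')\le b_0+2\Delta$.

**Reaching $\omega$.** Confine the chain to $\bar A_0$ until $\sigma_{b_0}$, and then to $\bar A_1$ until $\sigma_{b_1}$, stopping at $T'$ if it comes earlier. For $i\in\bar A_1$, we have $V(i)\ge0$ and $\Phi(i,o)\le V(i)\vee\max_{A_1}V$. Therefore

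$$\Phi(i,B')-V(i)\le\max\Big\{\max_{A_1}V,\ b_0+2\Delta\Big\}<b_1 .$$

By (5.10) for the target $B'$, we get $T'\le\sigma_{b_1}$. Since $Y_{T'}\in\bar A_1$, it lies in $\omega\setminus B$. If $y\in\bar A_0$, the construction is complete.

**Climbing along $\omega$.** Otherwise $T'>\sigma_{b_0}$. Each vertex $j$ of $\omega$ after $Y_{T'}$ is unvisited, and so satisfies $W(j)\le V(j)-\kappa b_0$ until its first visit. Lift the current vertex $i$ with precision $\kappa b_0-\Delta$. For the next vertex $j$ of $\omega$, (5.16) gives

$$W(i)>V(i)+\Delta-\kappa b_0\ge V(j)-\kappa b_0\ge W(j).$$

We may thus order a move to $j$. Repeating this reaches $y$ in a bounded number of steps, during which the clock advances by $O(1/\beta)$.

**Conclusion.** Take $y\in B$, and $b_1$ close to $\Delta_\star$. Then (5.15) and (5.4) give the first assertion.

Next take $y\notin B$ with $\Gamma(y)=\Gamma_\star$. If $y\ne o$, steer the chain to $y$, which is possible because the complement of $B$ is connected. Then apply (∗) with $h\in(b_1,\Gamma_\star)$ close to $\Gamma_\star$. This gives the second assertion, and hence the lower bound on the mean. The upper bound is in Theorem 3.2(i). ∎

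### 5.8 Proof of Theorem 4.1

Generate the proposals made from state $2$ by one i.i.d. uniform sequence in $\{1,2,3\}$, common to all $\beta$ and independent of the remaining randomness. Cut this sequence after each symbol different from $2$. Let $G_1,G_2,\dots$ be the lengths of the resulting words, and let $N$ be the number of words before the first one that ends with $3$. These variables have the stated joint law.

We condition on this sequence, and all limits below are in conditional probability. Before $T$, a proposed move from $2$ to $3$ is always accepted, since $m_n(3)\ge m_n(2)$.

**(i)** Note that $\chi=1/(1+\kappa)$. Suppose that a stay in state $1$ begins with $(h_n,W_n(2))\to(x,w)$, where $0\le x<w\le H$. This holds initially, with $(x,w)=(0,H)$. During the stay,

$$W_n(2)=w-\kappa(h_n-x)+o(1).$$

Since $w\le H$, we have $\frac a\beta\ln\tilde\theta_n(2)\le\kappa h_n+o(1)$, whereas $\frac a\beta\ln S_n=(\kappa+a)h_n$. Thus either $\tilde\theta_n(1)\ge S_n/3$ or $h_n=o(1)$. In both cases $W_n(1)=ah_n+o(1)$. The probability of leaving state $1$ at time $n$ is therefore

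$$\exp\Big(-\beta\big(w-\kappa(h_n-x)-ah_n\big)^++o(\beta)\Big),\qquad\text{with } n=e^{\beta(1-a)h_n+o(\beta)} .$$

Let $x'=x+\chi(w-x)$, which solves $w-\kappa(x'-x)=x'$. The positive part above is nonincreasing in $h_n$, and equals $(1-a)x'$ at $h_n=x'$. Along the trajectory that remains in state $1$, the sum of the leaving probabilities up to clock value $x'-\delta$ thus tends to $0$. Up to $x'+\delta$, it tends to infinity. Hence the chain enters state $2$ with $h_n\to x'$, and with $W_n(2)\to x'$ just before the update.

By (5.14), after $G$ consecutive visits,

$$W(2)\to w'=H-a^G(H-x')\in(x',H).$$

Since $W(1)\to ax'<w'$, a proposed return to state $1$ is accepted with probability tending to one. The induction then continues from $(x',w')$.

The successive entrances into state $2$ therefore occur at clock values converging to $x_0,x_1,\dots$, where

$$x_0=\chi H,\qquad H-x_k=(H-x_{k-1})\big(1-\chi(1-a^{G_k})\big).$$

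We obtain $h_T\to x_N$, and (5.4) gives the result.

**(ii)** Put $s_n=\beta^{-1}\ln S_n$ and $u_n=-\beta^{-1}\ln\theta_n(2)$. During a stay in state $1$, the difference $u_n-s_n$ is constant. The first stay starts from $s_0=0$ and $u_0=o(1)$, and along it $S_n\to\infty$ and $\theta_n(1)\to1$ as $n\to\infty$. We shall see that each later stay starts with a positive limit for $s_n$ and a limit in $(0,H/a)$ for $u_n$, so that $\theta_n(1)\to1$ uniformly along it.

In state $1$,

$$\ln S_{n+1}-\ln S_n=\ln\Big(1+\gamma\,\theta_n(1)^a\,(\ln(1+S_n))^{-\alpha/(1-\alpha)}\Big).$$

The increments of $(\ln S_n)^{1/(1-\alpha)}$ thus tend to $\gamma/(1-\alpha)$. The boundedly many steps spent in state $2$ contribute $O(1)$. Hence

$$n\sim\frac{1-\alpha}{\gamma}(\beta s_n)^{1/(1-\alpha)}. \tag{5.18}$$

The probability of leaving state $1$ at time $n$ is $\frac13\big(1\wedge e^{-\beta(H-au_n)}\theta_n(1)^a\big)$. It is exponentially small during the polynomially many steps with $u_n\le H/a-\delta$, and equals $1/3$ once $u_n\ge H/a+\delta$. So each entrance into state $2$ occurs with $u_n\to H/a$.

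The stepsize is then $e^{o(\beta)}$. Each visit to state $2$ therefore replaces $u$ by $au+o(1)$, and changes $s$ by $o(1)$. After $G$ visits, $u\to a^GH/a\in(0,H/a)$, and a proposed return to state $1$ is accepted. The next entrance occurs once $s$ has increased by $(1-a^G)H/a+o(1)$. It follows that

$$s_T\to\frac Ha\Big(1+\sum_{k=1}^N(1-a^{G_k})\Big),$$

and (5.18) concludes the proof. ∎
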